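# Cross-Validated Varying-Coefficient Models with Independent Irrelevant Regressors: When Are They Smoothed Out?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study least squares cross-validation for the local constant varying coefficient estimator with qualitative and quantitative regressors. Li & Racine showed that irrelevant regressors are asymptotically smoothed out when the errors have moments of every order and some continuous regressor is relevant. We determine how far these two hypotheses can be weakened. Throughout, the regressors are bounded, the irrelevant ones are independent of the remaining data, and standard smoothness and identification conditions hold. Suppose that the error is a regular scale function times an independent mean-zero noise, and that some irrelevant regressor is continuous. Then cross-validation smooths out all irrelevant regressors if and only if some continuous regressor is relevant and the noise lies in the domain of attraction of the normal law. No moment beyond the first and no regularity of the tails is assumed. For general nondegenerate errors, a bounded conditional variance can replace the moment condition of Li & Racine. When no continuous regressor is relevant, the same condition yields root-$n$ consistency.

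Keywords: Cross-validation, irrelevant regressors, mixed data, heavy tails, domain of attraction.

## 1 Introduction

The discrete kernel of Aitchison & Aitken (1976) allows qualitative and quantitative regressors to be smoothed together. Hall, Racine & Li (2004) discovered that cross-validation then performs a form of variable selection, because it drives the smoothing parameters of irrelevant regressors to their upper limits. Hall, Li & Racine (2007) proved this for regression, and Li & Racine (2007, Theorem 3.1; see also 2010) proved it for varying coefficient models. Both regression theorems require the errors to have moments of every order, as did Härdle & Marron (1985). Both also require a relevant continuous regressor. The first requirement excludes every Pareto or Student $t$ error. The second excludes the possibility that the coefficients are constant, or vary only across groups.

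Later work has left these two restrictions largely in place. Ouyang, Li & Racine (2009), Li, Ouyang & Racine (2013) and Feng, Gao, Peng & Zhang (2017) treat purely qualitative covariates, so that no continuous bandwidth is selected. Conn & Li (2019) and Moriyama (2026) obtain rates of convergence for multi-index models, and Schafgans & Zinde-Walsh (2026) consider singular designs. For infinite variance errors, Mukerjee (1993) and Peng & Yao (2004) study estimators with given smoothing parameters, while Leung (2005) deals with outliers by changing the criterion. We are not aware of an earlier characterization of the error distributions for which irrelevant regressors are smoothed out.

We give such a characterization for bounded regressors and independent irrelevant regressors, at least one of which is continuous, under the regularity conditions of Section 3. For errors from a scale family, smoothing out occurs exactly when a continuous regressor is relevant and the noise is attracted to the normal law. The latter is also the condition under which Student's statistic is asymptotically standard normal (Giné, Götze & Mason (1997)). For general errors we prove the theorem of Li & Racine under a bounded conditional variance. We also obtain rates in the case that they set aside, in which every continuous regressor is irrelevant.

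Section 2 describes the estimator, Section 3 gives the assumptions and results, and Section 4 summarizes. All proofs are in the appendix.

## 2 The Varying Coefficient Model and Its Kernel Estimator

We observe i.i.d. data from

$$Y_i=X_i'\beta(Z_i)+u_i,\qquad E(u_i|X_i,Z_i)=0,\qquad i=1,\dots,n. \tag{1}$$

Here $X_i\in\mathbb R^p$ and $Z_i=(Z_i^c,Z_i^d)$ has $q\ge1$ continuous and $r\ge0$ discrete components. Each discrete component takes finitely many values, and at least two. We write $W_i=(X_i,Z_i)$.

The first $q_1\ge0$ continuous and the first $r_1\ge0$ discrete components form the relevant part $\bar Z$. The others form the irrelevant part $\tilde Z$. As in Li & Racine (2007),

$$\beta(z)=\beta(\bar z),\qquad (Y,X,\bar Z)\text{ is independent of }\tilde Z. \tag{2}$$

For $\gamma=(h,\lambda)\in(0,\infty]^q\times[0,1]^r$ and a univariate kernel $w$, put

$$K_\gamma(y,z)=\prod_{s=1}^q\frac{w((y_s^c-z_s^c)/h_s)}{w(0)}\prod_{s=1}^r\lambda_s^{\mathbf 1(y_s^d\ne z_s^d)},$$

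with $0^0=1$. The estimator is

$$\hat\beta(z)=\Big[\sum_jX_jX_j'K_\gamma(Z_j,z)\Big]^{-1}\sum_jX_jY_jK_\gamma(Z_j,z). \tag{3}$$

Our normalization of $K_\gamma$ does not affect (3), and it permits $h_s=\infty$. Let $\hat\beta_{-i}$ omit observation $i$, and let $M$ be a weight function. We denote by $\hat\gamma$ any measurable minimizer of

$$CV(\gamma)=\sum_i[Y_i-X_i'\hat\beta_{-i}(Z_i)]^2M(Z_i) \tag{4}$$

over the set

$$\Gamma_n=\{\gamma: nH\ge(\log n)^3\},\qquad H=H(\gamma)=\prod_{s=1}^q\min(h_s,1). \tag{5}$$

This set places no upper limit on the bandwidths and does not depend on which regressors are relevant. By Lemma A.3, with probability tending to one $CV$ is well defined and continuous on the compact set $\Gamma_n$. Otherwise $\hat\gamma$ may be chosen arbitrarily.

Let $\tilde\gamma\in\mathcal G=(0,\infty]^{q-q_1}\times[0,1]^{r-r_1}$ collect the smoothing parameters of $\tilde Z$, and let $\tilde K$ be the corresponding factor of $K_\gamma$. We say that the irrelevant regressors are *smoothed out* if

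$$\hat{\tilde\gamma}\to\tilde\gamma_\infty=(\infty,\dots,\infty,1,\dots,1)\quad\text{in probability.}$$

## 3 Asymptotic Analysis Allowing for Heavy Tails and Irrelevant Covariates

Densities and integrals are taken with respect to Lebesgue measure for continuous components and counting measure for discrete ones. Let $\bar f$ and $\tilde f$ be the densities of $\bar Z$ and $\tilde Z$, and put $m(\bar z)=E(XX'|\bar Z=\bar z)\bar f(\bar z)$. We assume that

> $X$, $Z^c$, $\beta$, $\bar f$ and $\tilde f$ are bounded. The weight $M$ is continuous, takes values in $[0,1]$, and has nonempty compact support $\mathcal M$. The smallest eigenvalue of $m(\bar z)\tilde f(\tilde z)$ is bounded away from zero on a neighborhood of $\mathcal M$. For every $\bar z^d$, both $\beta$ and $m$ are twice continuously differentiable in $\bar z^c$ near the projection of $\mathcal M$ on these coordinates. (6)

For the kernel we assume that

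> $w$ is a Hölder continuous symmetric density with compact support, and $w(t)<w(0)$ for $t\ne0$. (7)

Put $\kappa=\int w^2$ and $\kappa_2=\int t^2w(t)dt$. For $z\in\mathcal M$ define

$$A_\gamma(z)=E[XX'K_\gamma(Z,z)],\qquad D_\gamma(\bar z)=A_\gamma(z)^{-1}E[XX'(\beta(\bar Z)-\beta(\bar z))K_\gamma(Z,z)].$$

By (2), the bias $D_\gamma$ depends on $\gamma$ only through $v=(h_1^2,\dots,h_{q_1}^2,\lambda_1,\dots,\lambda_{r_1})$. As $v\to0$,

$$D_\gamma(\bar z)=m(\bar z)^{-1}\sum_sv_sB_s(\bar z)+o(|v|). \tag{8}$$

Here $B_s=\kappa_2(m_s\beta_s+m\beta_{ss}/2)$ for $s\le q_1$, with subscripts on $m$ and $\beta$ denoting derivatives. Also, $B_{q_1+s}(\bar z)$ is the sum of $m(\bar y)(\beta(\bar y)-\beta(\bar z))$ over those $\bar y$ that differ from $\bar z$ only in the $s$th discrete component. Define

$$I(v)=E[M(Z)(X'D_\gamma(\bar Z))^2],\qquad Q(v)=E\Big[M(Z)\Big(X'm(\bar Z)^{-1}\sum_sv_sB_s(\bar Z)\Big)^2\Big],$$

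$$\chi_t(v)=Q(v)+t\,(v_1\cdots v_{q_1})^{-1/2},\qquad v\in\mathcal V=(0,\infty)^{q_1}\times[0,\infty)^{r_1}.$$

Empty products equal one. We assume that

> $\inf_{|v|\ge\eta}I(v)>0$ for every $\eta>0$, and $\chi_1$ has a unique minimizer $v^0$ on $\mathcal V$. (9)

These are the identification conditions (15) and (23) of Li & Racine (2007), the first in the form in which their proof uses it. They are vacuous if $q_1=r_1=0$. By rescaling, for $t>0$ the unique minimizer of $\chi_t$ is $t^{2/(q_1+4)}v^0$, and the minimum is $t^{4/(q_1+4)}\chi_1(v^0)$.

We consider two classes of errors. The first allows arbitrary tails:

> $u=\sigma(X,\bar Z)\varepsilon$, where $\varepsilon$ is nondegenerate, independent of $W$, and $E\varepsilon=0$. The function $\sigma$ lies between two positive constants. Moreover $\sigma=X'\theta(\bar Z)+e$ with $E(Xe|\bar Z)=0$, where $\theta$ satisfies the conditions placed on $\beta$ in (6). (10)

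The last requirement is a smoothness condition on the scale. It holds trivially if $\sigma$ is constant and $X$ includes an intercept. The second class has no scale structure:

> $\sigma^2(X,\bar Z)=E(u^2|W)$ is bounded, and $E[u^2|X|^2M(Z)]>0$. (11)

To see why the tails matter, let $\nu(\tilde y)=E\tilde K(\tilde Z,\tilde y)$ and

$$\psi(x,z;\tilde\gamma)=\kappa^{q_1}\int M(\bar z,\tilde y)\,x'm(\bar z)^{-1}x\,\frac{\tilde K(\tilde z,\tilde y)^2}{\nu(\tilde y)^2}\,\tilde f(\tilde y)\,d\tilde y, \tag{12}$$

where the integrand is zero off $\mathcal M$. Put

$$V(\tilde\gamma)=E[\sigma^2\psi(W;\tilde\gamma)],\qquad V_0=V(\tilde\gamma_\infty).$$

When $q_1\ge1$, the leading part of $CV$ that depends on $\gamma$ is

$$nI(v)+\frac1{nh_1\cdots h_{q_1}}\sum_ju_j^2\,\psi(W_j;\tilde\gamma).$$

The argument of Hall, Li & Racine (2007) shows that the average $V$ is minimized at $\tilde\gamma_\infty$. An individual term $\psi(W_j;\cdot)$ need not be minimized there, so a few large errors can move the minimizer. When $q_1=0$ a second difficulty appears, since the cross products $u_ju_l$ are no longer negligible.

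Let $U(t)=E\min(\varepsilon^2,t^2)$ and $\bar F(t)=P(|\varepsilon|>t)$. By Lévy's criterion, $\varepsilon$ is in the domain of attraction of the normal law if and only if

$$t^2\bar F(t)/U(t)\to0\quad\text{as }t\to\infty, \tag{13}$$

and $U$ is then slowly varying (Feller (1971, XVII.5)). This class contains every nondegenerate law with finite variance, and also, for example, the $t$ law with two degrees of freedom.

**Theorem 3.1.** *Assume (1), (2), (6), (7), (9) and (10), and let $q>q_1$. Then the irrelevant regressors are smoothed out if and only if $q_1\ge1$ and $\varepsilon$ is in the domain of attraction of the normal law. In that case*

$$(n/s_n^2)^{2/(q_1+4)}\,\hat v\to V_0^{2/(q_1+4)}v^0\quad\text{in probability,}$$

*where $s_n^2=t_n^2/n$ and $t_n>0$ solves $nU(t_n)=t_n^2$. The "if" part and this limit also hold when $q=q_1$.*

The tail condition is not caused by the trimming in (4). Suppose that $q_1\ge1$, that $\tilde Z$ is one discrete regressor with unequal cell probabilities, and that $M$ does not depend on it. The proof shows that (13) remains necessary.

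**Theorem 3.2.** *Assume (1), (2), (6), (7), (9) and (11).*

*(a) If $q_1\ge1$, the irrelevant regressors are smoothed out and, in probability,*

$$n^{2/(q_1+4)}\hat v\to V_0^{2/(q_1+4)}v^0,\qquad n^{-q_1/(q_1+4)}\Big[CV(\hat\gamma)-\sum_iu_i^2M(Z_i)\Big]\to\min\chi_{V_0}.$$

*(b) If $q_1=0$, then $1/\hat h_s=O_p(1)$ for all $s\le q$, and $\hat\lambda_s=O_p(n^{-1/2})$ for $s\le r_1$.*

Part (a) is the conclusion of Theorem 3.1 of Li & Racine (2007), with the centering of $CV$ made explicit. These results carry over to the estimator.

**Theorem 3.3.** *Under the conditions of Theorem 3.2, fix $z\in\mathcal M$ and compute $\hat\beta(z)$ with $\gamma=\hat\gamma$.*

*(a) Let $q_1\ge1$. Suppose that $\Omega(\bar z)=E(u^2XX'|\bar Z=\bar z)\bar f(\bar z)$ is continuous at $\bar z$, and that $E(u^2\mathbf 1(|u|>t)|W)\to0$ uniformly as $t\to\infty$. Then, in distribution,*

$$(n\hat h_1\cdots\hat h_{q_1})^{1/2}\Big(\hat\beta(z)-\beta(\bar z)-m(\bar z)^{-1}\sum_s\hat v_sB_s(\bar z)\Big)\to N\big(0,\kappa^{q_1}m(\bar z)^{-1}\Omega(\bar z)m(\bar z)^{-1}\big).$$

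*(b) If $q_1=0$, then $\hat\beta(z)-\beta(\bar z)=O_p(n^{-1/2})$.*

Thus, when $q_1=0$ and the errors satisfy (10) with finite variance, cross-validation fails to remove the continuous regressors, yet the estimator attains the parametric rate.

## 4 Summary

For bounded regressors, scale-family errors and independent irrelevant regressors that include a continuous one, we have found exactly when cross-validation smooths out the irrelevant regressors, given the usual regularity conditions. A relevant continuous regressor is indispensable. The assumption of all moments can be weakened to attraction to the normal law, and no further. We have retained the independence condition (2), and for $q_1=0$ we have obtained rates but not a limit distribution.

## A Proofs of Theorems 3.1, 3.2 and 3.3

### A.1 Preliminaries

We first list the notation and the main intermediate results. These are proved in Section A.3, independently of the theorems.

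**1. Notation.** The positive constants $c$ and $C$ do not depend on $n$ or $\gamma$. We write $M_i=M(Z_i)$, $\mathbf M=\operatorname{diag}(M_i)$, $\langle a,b\rangle=\sum_iM_ia_ib_i$ and $\|a\|^2=\langle a,a\rangle$. The norm $|v|$ is the maximum norm, and is zero if $v$ is empty. Put

$$\rho=\min(|v|,1)^{1/2},\qquad \delta=\Big(\frac{\log n}{nH}\Big)^{1/2},$$

$$\varphi_\gamma(x,z)=E[M(Z)K_\gamma(Z,z)^2(X'A_\gamma(Z)^{-1}x)^2].$$

**2. Blocks.** For $k\in\{0,1,\dots\}^q$, the block $\mathcal B_k$ consists of those $\gamma$ for which $2^{-k_s}/h_s$ lies in $[1/2,1]$ when $k_s\ge1$, and in $[0,1]$ when $k_s=0$. These $q$ numbers and $\lambda$ identify $\mathcal B_k$ with a subset of $[0,1]^{q+r}$. Let $d$ be the maximum distance in these coordinates. Put

$$J(y,z)=\prod_s\mathbf 1(|y_s^c-z_s^c|\le C_02^{-k_s}),$$

with $C_0$ large. By (6) and (7) there is $\vartheta\in(0,1/2]$ such that, on every block,

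$$K_\gamma\le J,\qquad |K_\gamma-K_{\gamma'}|\le Cd(\gamma,\gamma')^\vartheta J,\qquad EJ(Z,z)\le CH.$$

**3. Arrays.** To allow truncation, we consider responses

$$Y_i=X_i'\beta(\bar Z_i)+\mu_n\sigma_i+\xi_i.$$

Here $n$ runs through an infinite set, the pairs $(W_i,\xi_i)$ are i.i.d. for each $n$, and the law of $W$ is fixed. Either $\sigma$ is as in (10), or $\mu_n\equiv0$ and we set $\theta=0$, $e=0$. We require

$$\begin{gathered}E(\xi|W)=0,\qquad E(\xi^2|W)\le C_1s_n^2,\qquad E|\xi|=O(1),\\ s_n\ge c,\qquad N:=n/s_n^2\to\infty,\qquad \mu_n\to0,\\ \text{and either (i) } n\mu_n^2\le C_1s_n^2\ \text{ or (ii) } s_n^2\ge cn^{2/3}.\end{gathered} \tag{A.1}$$

Let $\hat A_i=n^{-1}\sum_{j\ne i}X_jX_j'K_\gamma(Z_j,Z_i)$. Define

$$S_{ij}=n^{-1}X_i'\hat A_i^{-1}X_jK_\gamma(Z_j,Z_i)$$

for $j\ne i$ and $Z_i\in\mathcal M$, and $S_{ij}=0$ otherwise. With $\beta_n=\beta+\mu_n\theta$, put

$$b_i=\sum_jS_{ij}X_j'(\beta_n(\bar Z_j)-\beta_n(\bar Z_i)),\qquad u^\circ=\xi+\mu_ne.$$

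Since $\sum_jS_{ij}X_j'=X_i'$ for $Z_i\in\mathcal M$,

$$CV_0(\gamma):=CV(\gamma)-\|u^\circ\|^2=\|b+Su^\circ\|^2-2\langle u^\circ,b+Su^\circ\rangle. \tag{A.2}$$

**4. The uniform expansion.** Let $R=R(\gamma)=n\rho^4+s_n^2/H$. Lemma A.4 shows that with probability tending to one, for all $\gamma\in\Gamma_n$,

$$\Big|CV_0(\gamma)-nI(v)-\frac1n\sum_j\xi_j^2\varphi_\gamma(W_j)\Big|\le o_p(1)R+\Xi_ns_n^{1/2}R^{3/4}. \tag{A.3}$$

Neither the $o_p(1)$ term nor $\Xi_n$ depends on $\gamma$. Also $\limsup E\Xi_n\le C$, where $C$ depends on the laws of the $\xi_i$ only through $C_1$. If $q_1\ge1$, then $H\le\rho^{q_1}$, so

$$R/s_n^2\ge N\rho^4+\rho^{-q_1}\ge N^{q_1/(q_1+4)}. \tag{A.4}$$

The right side of (A.3) is then $o_p(1)R$.

**5. The minimizer.** Let $q_1\ge1$ and $r_n=nN^{-4/(q_1+4)}$. Define

$$T_n(\tilde\gamma)=\frac1{ns_n^2}\sum_j\xi_j^2\psi(W_j;\tilde\gamma),\qquad \omega_n=\frac{H(\hat\gamma)}{ns_n^2}\sum_j\xi_j^2\varphi_{\hat\gamma}(W_j).$$

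Fix $\eta>0$ and $\tilde\gamma_1\in\mathcal G$. Lemma A.5 shows that, on the events $\{\omega_n\ge\eta\}$, the sequence $\hat{\tilde\gamma}$ is tight in $\mathcal G$ and

$$\begin{aligned}T_n(\hat{\tilde\gamma})&\le T_n(\tilde\gamma_1)+o_p(1),\\ N^{2/(q_1+4)}\hat v&=T_n(\hat{\tilde\gamma})^{2/(q_1+4)}v^0+o_p(1),\\ CV_0(\hat\gamma)/r_n&=T_n(\hat{\tilde\gamma})^{4/(q_1+4)}\chi_1(v^0)+o_p(1).\end{aligned} \tag{A.5}$$

**6. Truncation and change of measure.** Under (10), Lemma A.6 supplies an infinite set of sample sizes, levels $t_n$ and functions $\pi_n$. We put

$$\varepsilon^t=\varepsilon\mathbf 1(|\varepsilon|\le t_n),\qquad \mu_n=E\varepsilon^t,\qquad \xi=\sigma(\varepsilon^t-\mu_n),\qquad s_n^2=t_n^2/n.$$

This *truncated array* satisfies (A.1). It coincides with the data on the event $\mathcal E_n=\{\max_i|\varepsilon_i|\le t_n\}$. Off $\mathcal E_n$, statements about its minimizer refer to any measurable choice. The functions $\pi_n=\pi_n(\varepsilon)$ satisfy

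$$E\pi_n=0,\quad -o(1)\le\pi_n\le1,\quad nE\pi_n^2\le C,\quad |E\pi_n\varepsilon^t|\asymp \frac{s_n}{\sqrt n},\quad \sup_{|\varepsilon|>t_n}|\pi_n|\to0. \tag{A.6}$$

Given $\tau\ge1$ and a function $g$ with $0\le g\le\sigma$, let $P^*$ have density

$$\prod_i\big(1+\tau g(W_i)\pi_n(\varepsilon_i)/\sigma_i\big)$$

with respect to $P$. For large $n$ this is a probability measure under which the observations are i.i.d. and $W$ keeps its law. Each factor is at most $2\tau$, and the product has second moment at most $e^{C\tau^2}$. The Cauchy–Schwarz inequality, as in the usual second moment proof of contiguity, gives the first of

$$P(\mathcal A)\ge e^{-C\tau^2}P^*(\mathcal A)^2\ \text{ for every event }\mathcal A,\qquad \liminf P^*(\mathcal E_n)\ge\tfrac12. \tag{A.7}$$

The second follows from a union bound, the last property in (A.6), and the bound $\limsup n\bar F(t_n)\le1/2$ of Lemma A.6.

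### A.2 Proofs of the Theorems

**Proof of Theorem 3.1.** We work with the truncated array.

*Step 1: sufficiency.* Let $q_1\ge1$ and assume (13). By Lemma A.6, all large $n$ are covered, $P(\mathcal E_n)\to1$, and for every bounded measurable $F$,

$$\frac1{ns_n^2}\sum_j\xi_j^2F(W_j)\to E[\sigma^2F(W)]\quad\text{in probability.} \tag{A.8}$$

Take for $F$ the indicator of $\{|x|\ge\eta,\ M(z)\ge\eta\}$, with $\eta$ so small that the limit is positive. By Lemma A.1(c), $\omega_n\ge c$ with probability tending to one.

By (A.8) and the continuity in Lemma A.1(d), $T_n\to V$ in probability, uniformly on compact subsets of $\mathcal G$. Hence (A.5) with $\tilde\gamma_1=\tilde\gamma_\infty$ gives $V(\hat{\tilde\gamma})\le V_0+o_p(1)$. The sequence $\hat{\tilde\gamma}$ is tight, and the continuous function $V$ has the unique minimizer $\tilde\gamma_\infty$. Therefore $\hat{\tilde\gamma}\to\tilde\gamma_\infty$ and $T_n(\hat{\tilde\gamma})\to V_0$. The limit of $\hat v$ follows from (A.5).

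*Step 2: failure when $q_1\ge1$ and (13) does not hold.* We first find $\tilde\gamma_1\in\mathcal G$ and $\eta>0$ such that

$$G=\{(x,z):\psi(x,z;\tilde\gamma_\infty)-\psi(x,z;\tilde\gamma_1)\ge\eta\}\ \text{ has positive probability.} \tag{A.9}$$

Let $z^*$ be the maximum of $z_q^c$ on $\mathcal M$. By (6), $P(Z_q^c>z^*+\eta')>0$ for some $\eta'>0$. Choose $\tilde\gamma_1$ with $h_q$ so small that $\psi(x,z;\tilde\gamma_1)=0$ whenever $z_q^c>z^*+\eta'$. The variable $\psi(W;\tilde\gamma_\infty)$ is independent of $Z_q^c$ and is positive with positive probability. This proves (A.9).

In the discrete case described after the theorem, expanding (12) at $\lambda=1-t$ gives

$$\psi(x,z;1-t)=\psi(x,z;1)\Big\{1+2t\Big[\tilde f(\tilde z)-\sum_{\tilde y}\tilde f(\tilde y)^2\Big]+O(t^2)\Big\}.$$

The square bracket is negative in the least likely cell, so (A.9) holds there as well.

Now take $g=\sigma\mathbf 1_G$ in the definition of $P^*$. Let $F$ be either $\mathbf 1_G$ or $\psi(\cdot;\tilde\gamma_\infty)-\psi(\cdot;\tilde\gamma_1)$. Under $P^*$, the left side of (A.8) has mean

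$$s_n^{-2}E[\xi^2F]+\tau s_n^{-2}E[\sigma^2F\mathbf 1_G]\,E[\pi_n(\varepsilon^t-\mu_n)^2]\ge c\tau-C,$$

by Lemma A.6(b). Its variance is at most $C\tau$, because $\xi^2\le Cns_n^2$ and $E^*\xi^2\le C\tau s_n^2$. Fix $\tau$ large. Chebyshev's inequality and (A.7) show that the events

$$\mathcal A_n=\mathcal E_n\cap\Big\{T_n(\tilde\gamma_\infty)-T_n(\tilde\gamma_1)\ge1,\ \ \frac1{ns_n^2}\sum_j\xi_j^2\mathbf 1_G(W_j)\ge1\Big\}$$

satisfy $\liminf P(\mathcal A_n)>0$ along our set of sample sizes.

Suppose that the irrelevant regressors were smoothed out. By Lemma A.1(c), $\omega_n\ge c$ on $\mathcal A_n$, outside an event of vanishing probability. By Lemma A.1(d), $T_n(\hat{\tilde\gamma})=T_n(\tilde\gamma_\infty)+o_p(1)$ on $\mathcal A_n$. The first line of (A.5) then contradicts the definition of $\mathcal A_n$.

*Step 3: failure when $q_1=0$.* We show that $\hat\gamma$ lies outside $\mathcal B_0=\{\min_sh_s\ge1\}$ with probability bounded away from zero along our set of sample sizes. The function $g$ and a fixed comparison point $\gamma_1$, with all $\lambda_s=0$, are chosen below.

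Under $P^*$ we have $E^*(\xi|W)=a_ng(W)$, where

$$a_n=\tau E\pi_n\varepsilon^t,\qquad na_n^2\asymp\tau^2s_n^2.$$

The variables $\xi^*=\xi-a_ng$ satisfy (A.1) with $\tau s_n^2$ in place of $s_n^2$, and with $C_1$ independent of $\tau$. Let $CV_0^*$ be (A.2) for this array, and put $u^*=\xi^*+\mu_ne$. Expanding (A.2) for the truncated array gives

$$\begin{aligned}CV_0={}&CV_0^*+a_n^2\big[\|Sg\|^2-2\langle g,Sg\rangle\big]+2a_n\langle Sg-g,b\rangle\\&+2a_n\big[\langle Sg-g,Su^*\rangle-\langle Sg,u^*\rangle\big].\end{aligned} \tag{A.10}$$

We write $O_p^*$ for stochastic bounds under $P^*$ whose constants, as $n\to\infty$, do not depend on $\tau$.

On any fixed block the last line of (A.10) is uniformly $O_p^*(\tau^{3/2}s_n^2)$. Indeed, the part of its bracket containing $\xi^*$ is linear in $\xi^*$, with coefficients that are bounded and Hölder continuous by Lemma A.3(a). Lemma A.2 bounds this part by $O_p^*((n\tau)^{1/2}s_n)$. By Lemma A.3(d), the part containing $e$ is $O(|\mu_n|(n\log n)^{1/2})$. This is $o(\sqrt n\,s_n)$ under either alternative in (A.1).

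On $\mathcal B_0$ we have $H=1$. From (A.3), Lemma A.1(b) and Young's inequality,

$$CV_0^*\ge cn\rho^4-O_p^*(\tau s_n^2)\quad\text{uniformly on }\mathcal B_0.$$

Also $|S_{ij}|\le C/n$ there, so $\max_i|(Sg)_i|\le CEg$ with probability tending to one. Every nonzero term of $b_i$ carries a factor $\lambda_s$ with $s\le r_1$, so $|b_i|\le C\rho^2$. The second and third terms of (A.10) are therefore bounded in modulus by $Cna_n^2(Eg)^2$ and $Cn|a_n|\rho^2Eg$. Completing the square in $\rho^2$ gives

$$\inf_{\mathcal B_0}CV_0\ge-C_2na_n^2(Eg)^2-O_p^*(\tau^{3/2}s_n^2), \tag{A.11}$$

where $C_2$ does not depend on $g$ or $\tau$.

At $\gamma_1$ we have $b=0$ and $\rho=0$. Put $g_1(x,z)=x'A_{\gamma_1}(z)^{-1}E[Xg(W)K_{\gamma_1}(Z,z)]$. By (A.3), (A.13) below and the law of large numbers,

$$CV_0(\gamma_1)=na_n^2\{E[M(g_1^2-2gg_1)]+o_p(1)\}+O_p^*(\tau^{3/2}s_n^2). \tag{A.12}$$

We now choose $g$ and $\gamma_1$. Take $z_0$ with $M(z_0)>0$. Take a vector $c_0$ with $E[(c_0'X)_+^2|\bar Z=\bar z_0]>0$, scaled so that $(c_0'X)_+\le\sigma$. Let $\zeta$ be continuous, with values in $[0,1]$ and $\zeta(z_0)=1$, and supported in a small neighborhood of $z_0$ within its discrete cell. Set $g(x,z)=(c_0'x)_+\zeta(z)$.

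Let all bandwidths in $\gamma_1$ equal $h$. By (2), as $h\to0$ we have $g_1(x,z)\to x'c_1\zeta(z)$ uniformly for $z\in\mathcal M$, where

$$c_1=E(XX'|\bar Z=\bar z_0)^{-1}E[X(c_0'X)_+|\bar Z=\bar z_0]\ne0.$$

Consequently

$$E[M(g_1^2-2gg_1)]\to-E[M(X'c_1)^2\zeta^2]\le-cE\zeta^2,$$

with the same $c$ for all sufficiently small neighborhoods. On the other hand, $(Eg)^2\le CP(\zeta>0)E\zeta^2$. Since $q\ge1$, we can make $P(\zeta>0)$ arbitrarily small. We may therefore fix $\zeta$, and then $h$, so that

$$E[M(g_1^2-2gg_1)]<-C_2(Eg)^2.$$

Now (A.11) exceeds (A.12) by at least $c\tau^2s_n^2-O_p^*(\tau^{3/2}s_n^2)$. For a large fixed $\tau$, this is positive with $P^*$-probability at least $3/4$ for all large $n$ in our set. By (A.7), $\limsup P(\min_s\hat h_s<1)>0$. □

**Proof of Theorem 3.2.** Take $\xi=u$, $\mu_n=0$ and $s_n=1$. Then (A.1) holds, and (A.8) is the law of large numbers. Part (a) follows from the argument of Step 1 and the last line of (A.5).

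For (b), Lemma A.1(b,c) and (A.8) give

$$nI(v)+\frac1n\sum_ju_j^2\varphi_\gamma(W_j)\ge cR\quad\text{on }\Gamma_n,$$

with probability tending to one. By (A.3), $CV_0\ge cR-\Xi_nR^{3/4}$ on $\Gamma_n$ with probability tending to one. Also $CV_0=O_p(1)$ at $v=0$, $\tilde\gamma=\tilde\gamma_\infty$. Hence $R(\hat\gamma)=O_p(1)$. This is the assertion, since $R=n\max_{s\le r_1}\lambda_s^2+1/H$. □

**Proof of Theorem 3.3.** Let $\hat A(z)=n^{-1}\sum_jX_jX_j'K_\gamma(Z_j,z)$. By the last statement of Lemma A.3, uniformly on $\Gamma_n$ we have $\hat A(z)=A_\gamma(z)+O_p(H\delta)$ and

$$\hat\beta(z)-\beta(\bar z)=D_\gamma(\bar z)+O_p((\rho+n^{-1})\delta)+\hat A(z)^{-1}\frac1n\sum_jX_ju_jK_\gamma(Z_j,z).$$

(a) Let $\gamma_n$ have $v=(V_0/n)^{2/(q_1+4)}v^0$ and $\tilde\gamma=\tilde\gamma_\infty$. Denote its relevant bandwidths by $h_{ns}$, and put $H_n=H(\gamma_n)$. Use the coordinates $h_{ns}/h_s$ for $s\le q_1$, $1/h_s$ for $s>q_1$, and $\lambda$. By Theorem 3.2, $\hat\gamma-\gamma_n\to0$ in these coordinates.

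On a ball of small radius $\eta$ about $\gamma_n$, the function $K_\gamma-K_{\gamma_n}$ satisfies the hypothesis of Lemma A.2 with exponent $\vartheta/2$. Its envelope is $C\eta^{\vartheta/2}$ times the indicator of a set of probability $O(H_n)$. Letting $\eta\to0$, we may replace $\hat\gamma$ by $\gamma_n$ in

$$(nH_n)^{-1/2}\sum_jX_ju_jK_{\hat\gamma}(Z_j,z)$$

with error $o_p(1)$. By Lindeberg's theorem the limit is $N(0,w(0)^{-2q_1}\kappa^{q_1}\Omega(\bar z))$. Finally, at $\hat\gamma$ we have $\hat A(z)/H_n\to w(0)^{-q_1}m(\bar z)$, $(nH_n)^{1/2}|\hat v|=O_p(1)$ and $(nH_n)^{1/2}(\rho+n^{-1})\delta=o_p(1)$. The result follows from (8).

(b) By Theorem 3.2(b), $\hat\gamma$ lies in a fixed finite union of blocks with probability arbitrarily near one. There $\hat A(z)^{-1}=O_p(1)$, and the sum containing $u_j$ is $O_p(\sqrt n)$ by Lemma A.2. Each term $X_jX_j'(\beta(\bar Z_j)-\beta(\bar z))K_{\hat\gamma}(Z_j,z)$ is at most $C\max_{s\le r_1}\hat\lambda_s=O_p(n^{-1/2})$ in norm. □

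### A.3 Lemmas

**Lemma A.1.** *The following hold uniformly in $\gamma$.*

*(a) For $z\in\mathcal M$, the eigenvalues of $A_\gamma(z)$ lie between $cH$ and $CH$.*

*(b) Expansion (8) holds uniformly on $\mathcal M$, and $|D_\gamma|\le C\rho^2$ there. This bound also holds with $\theta$ in place of $\beta$. Moreover $I(v)\ge c\rho^4$, and $\chi_1$ has compact sublevel sets in $\mathcal V$.*

*(c) We have $H\varphi_\gamma\le C$. Given $\eta>0$, we have $H\varphi_\gamma(x,z)\ge c_\eta>0$ if $|x|\ge\eta$ and $M(z)\ge\eta$. The same holds if $\psi(x,z;\tilde\gamma_\infty)\ge\eta$ and $\tilde\gamma$ lies in a certain fixed neighborhood of $\tilde\gamma_\infty$.*

*(d) Let $q_1\ge1$. As $v\to0$, $h_1\cdots h_{q_1}\varphi_\gamma\to\psi(\cdot;\tilde\gamma)$ uniformly in $(x,z)$ and over compact subsets of $\mathcal G$. The map $\tilde\gamma\mapsto\psi(\cdot;\tilde\gamma)$ is continuous in the supremum norm, and $\tilde\gamma_\infty$ is the unique minimizer of $V$.*

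*Proof.* (a) The upper bound follows from $K_\gamma\le J$. For the lower bound, $K_\gamma(y,z)\ge c$ on the box

$$y^d=z^d,\qquad |y_s^c-z_s^c|\le c\min(h_s,1)\ \text{ for all }s.$$

For small $c$ this box lies in the neighborhood in (6).

(b) Divide both expectations defining $D_\gamma$ by $h_1\cdots h_{q_1}w(0)^{-q_1}\nu(\tilde z)$. The matrix becomes $m(\bar z)+o(1)$. In the vector, the cell $\bar z^d$ contributes $\sum_{s\le q_1}h_s^2B_s+o(|v|)$, by Taylor's theorem and the symmetry of $w$. Cells differing in one component contribute $\sum_s\lambda_sB_{q_1+s}+o(|v|)$, and the remaining cells contribute $O(|v|^2)$. This proves (8). Since $D_\gamma$ is bounded by (a), we get $|D_\gamma|\le C\rho^2$.

The quadratic form $Q$ is nonnegative. If $Q(v')=0$ for some nonzero $v'\ge0$, then $\chi_1(v^0+v')\le\chi_1(v^0)$, contrary to (9). Thus $Q(v)\ge c|v|^2$ for $v\ge0$, which gives the compact sublevel sets. Together with $I(v)=Q(v)+o(|v|^2)$ and the first part of (9), it also gives $I\ge c\rho^4$.

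(c) By (a) and (6),

$$\varphi_\gamma(x,z)\asymp|x|^2H^{-2}\int M(y)K_\gamma(y,z)^2dy.$$

The upper bound follows. The first lower bound follows from the box in (a) and the uniform continuity of $M$. For the second, take a neighborhood on which $\tilde K\ge1/2$ and the irrelevant bandwidths exceed one. Then use the same box in the relevant coordinates, with $\int M(\bar y,\tilde y)d\tilde y$ in place of $M$.

(d) Insert $A_\gamma(y)=h_1\cdots h_{q_1}w(0)^{-q_1}\nu(\tilde y)(m(\bar y)+o(1))$ into $\varphi_\gamma$ and change variables. The function $Mm^{-1}$, extended by zero, is uniformly continuous. For $\tilde\gamma$ in a compact set, $\nu\ge c$ on $\mathcal M$. These facts give the convergence and the continuity.

The last assertion uses the argument of Hall, Li & Racine (2007). By (2),

$$V(\tilde\gamma)=\kappa^{q_1}E\big[\sigma^2X'm^{-1}X\,M(Z)\,\nu_2(\tilde Z)/\nu(\tilde Z)^2\big],\qquad \nu_2(\tilde y)=E\tilde K(\tilde Z,\tilde y)^2.$$

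We have $\nu_2\ge\nu^2$, with equality at $\tilde y$ only if $\tilde K(\tilde Z,\tilde y)$ is almost surely constant. For $\tilde y$ in the support of $\tilde Z$, continuity forces that constant to be one. By (7) this requires $\tilde\gamma=\tilde\gamma_\infty$. □

The next lemma uses the standard decoupling, symmetrization and chaining method; see Nolan & Pollard (1987) and de la Peña & Giné (1999).

**Lemma A.2.** *Let $\xi_j$ be independent, with mean zero and $E\xi_j^2\le s^2$. Let $a_j(t)$ be nonrandom functions on a subset of $[0,1]^L$ with*

$$|a_j(t)|\le\bar a_j,\qquad |a_j(t)-a_j(t')|\le\bar a_j|t-t'|^\alpha,$$

*where $0<\alpha\le1$. Let $a_{jl}(t)$ satisfy the same bounds with envelopes $\bar a_{jl}$. Then, with $C$ depending only on $L$ and $\alpha$,*

$$E\sup_t\Big|\sum_ja_j\xi_j\Big|\le Cs\Big(\sum_j\bar a_j^2\Big)^{1/2},\qquad E\sup_t\Big|\sum_{j\ne l}a_{jl}\xi_j\xi_l\Big|\le Cs^2\Big(\sum_{j\ne l}\bar a_{jl}^2\Big)^{1/2}.$$

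*Proof.* The double sum is four times the average, over all subsets $\mathcal I$ of the indices, of the sum over $j\in\mathcal I$ and $l\notin\mathcal I$. It suffices to treat one $\mathcal I$. Symmetrizing the two independent groups in turn attaches independent random signs to the $\xi_j$, at the cost of a factor four.

Condition on $\xi$ and put $\Delta^2=\sum_{j\ne l}\bar a_{jl}^2\xi_j^2\xi_l^2$. Fix $k>\max(2,L/\alpha)$. Two applications of Khintchine's inequality, with Minkowski's inequality between them, bound the $L^k$ norm of the signed sum by $C\Delta$. They bound that of its increments by $C\Delta|t-t'|^\alpha$.

Chaining along $2^{-i}$-nets, each with at most $C2^{iL}$ points, bounds the conditional expected supremum by

$$C\Delta\sum_{i\ge0}2^{iL/k-i\alpha}\le C\Delta.$$

Finally $E\Delta\le s^2(\sum\bar a_{jl}^2)^{1/2}$, because $j\ne l$. The linear case needs only one symmetrization and is otherwise the same. □

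**Lemma A.3.** *Put $J_{ij}=J(Z_i,Z_j)\mathbf 1(i\ne j)$ and $\rho_+=\max(\rho,1/n)$. On an event that depends only on $W_1,\dots,W_n$ and has probability tending to one, the following hold for all $\gamma\in\Gamma_n$.*

*(a) We have $\sum_jJ_{ij}\le CnH$ for all $i$, and $\hat A_i$ is invertible for $Z_i\in\mathcal M$. Within a block,*

$$|S_{ij}|\le\frac{CJ_{ij}}{nH},\qquad |S_{ij}(\gamma)-S_{ij}(\gamma')|\le\frac{Cd(\gamma,\gamma')^\vartheta J_{ij}}{nH}.$$

*(b) For $Z_i\in\mathcal M$, $b_i=X_i'D_\gamma(\bar Z_i)+O(\rho_+\delta+|\mu_n|\rho^2)$. Also*

$$\sum_iM_i(X_i'D_\gamma(\bar Z_i))^2=nI(v)+O(\rho_+^4(n\log n)^{1/2}).$$

*(c) For all $j$, $n\sum_iM_iS_{ij}^2=\varphi_\gamma(W_j)+O(\delta/H)$.*

*(d) All entries of $Se$ and $S'\mathbf Me$ are $O(\delta)$, and $\langle e,b\rangle=O(n\delta)$.*

*At a fixed $z\in\mathcal M$, the full-sample matrix likewise equals $A_\gamma(z)+O(H\delta)$, and the conditional bias of $\hat\beta(z)$ in model (1) equals $D_\gamma(\bar z)+O(\rho_+\delta)$.*

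*Proof.* Suppose that $|F_\gamma(W_j,W_i)|\le CJ(Z_j,Z_i)$, and that the increments of $F_\gamma$ within a block are at most $n^Cd^\vartheta$. Then, with probability tending to one, for all $i$ and $\gamma\in\Gamma_n$,

$$\Big|\frac1n\sum_{j\ne i}F_\gamma(W_j,W_i)-E[F_\gamma(W,W_i)|W_i]\Big|\le C'H\delta, \tag{A.13}$$

where $W$ is an independent copy. Indeed, given $W_i$ the summands are bounded and have variance at most $CH$. For fixed $i$ and $\gamma$, Bernstein's inequality makes the failure probability smaller than any prescribed power of $1/n$ once $C'$ is large. A union bound over $i$, the $O((\log n)^q)$ blocks and nets of polynomially small mesh proves (A.13).

Take $F_\gamma=J$, and then $F_\gamma=X_jX_j'K_\gamma$. We obtain the first claim, and $\hat A_i=A_\gamma(Z_i)+O(H\delta)$. Since $\delta\le1/\log n$, Lemma A.1(a) gives, for $Z_i\in\mathcal M$,

$$\hat A_i^{-1}=O(1/H),\qquad \hat A_i^{-1}-A_\gamma(Z_i)^{-1}=O(\delta/H).$$

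The increments of $\hat A_i$ are $O(Hd^\vartheta)$, and (a) follows.

For $z\in\mathcal M$ we have $|\beta(\bar y)-\beta(\bar z)|K_\gamma(y,z)\le C\rho J(y,z)$. If the relevant discrete components agree, this follows from (6). Otherwise $K_\gamma$ has a factor $\lambda_s\le\rho^2$. So (A.13) applies to

$$\rho_+^{-1}X_jX_j'(\beta(\bar Z_j)-\beta(\bar Z_i))K_\gamma(Z_j,Z_i)\mathbf 1(Z_i\in\mathcal M),$$

and likewise with $\theta$. With Lemma A.1(b), this gives the first part of (b). Hoeffding's inequality and the same nets, applied to the bounded variables $\rho_+^{-4}M_i(X_i'D_\gamma(\bar Z_i))^2$, give the second.

In (c), replacing $\hat A_i^{-1}$ by $A_\gamma(Z_i)^{-1}$ costs $O(\delta/H)$. Then apply (A.13), summing over $i$, to $H^2M_iK_\gamma^2(X_i'A_\gamma(Z_i)^{-1}X_j)^2$.

In the entries of $Se$ and $S'\mathbf Me$ the same replacement costs $O(\delta)$. The resulting sums have conditional mean zero, since $E(Xe|Z)=0$, so they are $O(\delta)$ by (A.13). Next, $\sum_iM_ie_iX_i'D_\gamma(\bar Z_i)$ and its analogue for $\theta$ are $O((n\log n)^{1/2})=O(n\delta)$, by Hoeffding's inequality and the nets. This proves (d). The arguments at a fixed $z$ are identical. □

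**Lemma A.4.** *Under (A.1), the bound (A.3) holds.*

*Proof.* We work on the event of Lemma A.3, and set $\Xi_n=0$ off it. By part (a) of that lemma, the absolute row and column sums of $S$ are bounded, and those of its increments are $O(d^\vartheta)$. Expanding (A.2),

$$CV_0=\|b\|^2+\sum_j\xi_j^2\sum_iM_iS_{ij}^2+CV_1+CV_2+CV_3,$$

where

$$\begin{aligned}CV_1&=\sum_{j\ne l}(S'\mathbf MS-2\mathbf MS)_{jl}\,\xi_j\xi_l,\\ CV_2&=2\sum_j(S'\mathbf Mb-\mathbf Mb)_j\,\xi_j,\\ CV_3&=2\mu_n\big[\langle Se-e,b+S\xi\rangle-\langle Se,\xi\rangle\big]+\mu_n^2\big[\|Se\|^2-2\langle e,Se\rangle\big].\end{aligned}$$

*The leading terms.* The inequality between the arithmetic and geometric means gives

$$n\rho^2\delta^2=\frac{\rho^2\log n}{H}\le\Big(n\rho^4+\frac1H\Big)\frac{\log n}{(nH)^{1/2}}=o(R)$$

uniformly on $\Gamma_n$. Lemma A.3(b) therefore yields

$$\|b\|^2=nI(v)+o(R),\qquad \max_i|b_i|\le C(R/n)^{1/2}.$$

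By Lemma A.3(c), the diagonal sum differs from $n^{-1}\sum_j\xi_j^2\varphi_\gamma(W_j)$ by at most $C(\delta/H)n^{-1}\sum_j\xi_j^2=o_p(1)R$.

*Layers.* Divide $\Gamma_n$ into the layers $2^\ell\le R/s_n^2<2^{\ell+1}$, $\ell\ge0$. On layer $\ell$ we have $1/H<2^{\ell+1}$, so it meets at most $(\ell+2)^q$ blocks. Call the intersection of a layer with a block a piece. Consider a remainder that satisfies, on every piece,

$$E\big[\sup|\text{remainder}|\ \big|\ W_1,\dots,W_n\big]\le Cs_n^22^{5\ell/8}. \tag{A.14}$$

After division by $s_n^{1/2}R^{3/4}$, its supremum over $\Gamma_n$ has mean at most $C\sum_\ell(\ell+2)^q2^{-\ell/8}<\infty$. It can therefore be included in $\Xi_n$.

*The term $CV_1$.* Its coefficients satisfy the hypothesis of Lemma A.2 with

$$\bar a_{jl}=C(nH)^{-2}\sum_iJ_{ij}J_{il}+C(nH)^{-1}J_{jl},$$

where $H$ is evaluated at any point of the piece. These envelopes are at most $C/(nH)$ and have bounded row sums. Thus $\sum\bar a_{jl}^2\le C/H\le C2^\ell$, which gives (A.14).

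*The term $CV_2$ when $q_1\ge1$.* Put $a=(2^\ell/N)^{1/2}\ge N^{-1/2}$. On a piece the coefficients are at most $Ca$. Their increments are at most

$$C\min(a,d^\vartheta)\le Ca\min(1,N^{1/2}d^\vartheta)\le CaN^{1/40}d^{\vartheta/20}.$$

By (A.4), a nonempty layer has $N^{1/5}\le2^{\ell+1}$. Lemma A.2 gives the bound $Cs_n\sqrt n\,aN^{1/40}\le Cs_n^22^{5\ell/8}$.

*The term $CV_2$ when $q_1=0$.* Group the terms of $b_i$ according to the first relevant component in which $Z_j$ differs from $Z_i$. This gives $b_i=\sum_{s\le r_1}\lambda_sb_{is}(\gamma)$. As in Lemma A.3(a), the $b_{is}$ are bounded and have increments $O(d^\vartheta)$. On a piece, $\lambda_s\le(R/n)^{1/2}\le Cs_n2^{\ell/2}/\sqrt n$. Applying Lemma A.2 for each $s$ gives the bound $Cs_n^22^{\ell/2}$.

*The term $CV_3$.* Under alternative (i) of (A.1), the part linear in $\xi$ has coefficients $O(|\mu_n|)$ with increments $O(|\mu_n|d^\vartheta)$. Lemma A.2 bounds its expected supremum on a piece by $C|\mu_n|\sqrt n\,s_n\le Cs_n^2$. The rest is at most $C|\mu_n|(nR)^{1/2}+Cn\mu_n^2\le Cs_n^22^{\ell/2}$. So (A.14) holds.

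Under alternative (ii), Lemma A.3(a,d) gives

$$|CV_3|\le C\delta\Big(n+\sum_j|\xi_j|\Big)=O_p(1)\,n\delta.$$

Since $R\ge s_n^2/H$, we have $(n\delta/R)^2\le n\log n/s_n^4\to0$. Thus $CV_3=o_p(1)R$. □

**Lemma A.5.** *Assume (A.1) and $q_1\ge1$. On the events $\{\omega_n\ge\eta\}$, the sequence $\hat{\tilde\gamma}$ is tight in $\mathcal G$ and (A.5) holds.*

*Proof.* Put $v^*=N^{2/(q_1+4)}v$. If $(v^*,\tilde\gamma)$ ranges over a compact subset of $\mathcal V\times\mathcal G$, then $\gamma\in\Gamma_n$ for large $n$, and $R=O(r_n)$. By (A.3), (A.4) and Lemma A.1(d), uniformly on such a set,

$$CV_0(\gamma)/r_n=\chi_{T_n(\tilde\gamma)}(v^*)+o_p(1),\qquad T_n(\tilde\gamma)=O_p(1). \tag{A.15}$$

In particular $CV_0(\hat\gamma)\le O_p(r_n)$.

On $\{\omega_n\ge\eta\}$, (A.3) and Lemma A.1(b) give $CV_0(\hat\gamma)\ge(c-o_p(1))R(\hat\gamma)$. Hence $R(\hat\gamma)=O_p(r_n)$. The term $n\rho^4$ bounds $\hat v^*$ above. The term $s_n^2/H$ then bounds $\hat v_1^*,\dots,\hat v_{q_1}^*$ and the irrelevant bandwidths away from zero. So $(\hat v^*,\hat{\tilde\gamma})$ is tight in $\mathcal V\times\mathcal G$, and (A.15) applies at $\hat\gamma$. By Lemma A.1(d), $T_n(\hat{\tilde\gamma})\ge\omega_n-o_p(1)\ge\eta-o_p(1)$.

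Let $\tilde\gamma'$ be $\tilde\gamma_1$ or $\hat{\tilde\gamma}$, and put $t=\max(T_n(\tilde\gamma'),\eta/2)$. Compare $\hat\gamma$ with the point $v^*=t^{2/(q_1+4)}v^0$, $\tilde\gamma=\tilde\gamma'$. This gives

$$T_n(\hat{\tilde\gamma})^{4/(q_1+4)}\chi_1(v^0)\le\chi_{T_n(\hat{\tilde\gamma})}(\hat v^*)\le t^{4/(q_1+4)}\chi_1(v^0)+o_p(1).$$

The choice $\tilde\gamma'=\tilde\gamma_1$ yields the first line of (A.5), and the choice $\tilde\gamma'=\hat{\tilde\gamma}$ yields the third. The latter also yields the second line, because $\chi_1$ is continuous with a unique minimizer and compact sublevel sets. □

The choice of truncation levels in the last lemma adapts the idea of Pólya peaks (Bingham, Goldie & Teugels (1987)).

**Lemma A.6.** *Under (10), there are an infinite set of sample sizes, levels $t_n\to\infty$ and functions $\pi_n$ such that the truncated array satisfies (A.1), the relations (A.6) hold, and $\limsup n\bar F(t_n)\le1/2$. In addition:*

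*(a) If (13) holds, the set contains all large $n$, $nU(t_n)=t_n^2$, $n\bar F(t_n)\to0$, and (A.8) holds.*

*(b) If (13) fails, $E[\pi_n(\varepsilon^t-\mu_n)^2]\ge cs_n^2$.*

*Proof.* Since $E\varepsilon=0$, whenever $t_n\to\infty$ we have $E|\xi|=O(1)$ and

$$|\mu_n|\le t_n\bar F(t_n)+\int_{t_n}^\infty\bar F(t)dt\to0. \tag{A.16}$$

Also $E(\xi^2|W)\le CU(t_n)$ and $U(t_n)\ge c$. For (A.1) it thus suffices to verify $U(t_n)\le Cs_n^2$, $N\to\infty$, and one of (i) and (ii).

(a) The function $U(t)/t^2$ is continuous and decreases to zero. So $t_n$ exists for large $n$ and tends to infinity. We have $s_n^2=U(t_n)$ and, by slow variation, $N=(t_n/U(t_n))^2\to\infty$. By (13), $n\bar F(t_n)\to0$.

Karamata's theorem gives $\int_t^\infty U(x)x^{-2}dx\sim U(t)/t$. Since $\bar F(x)\le U(x)/x^2$, (A.16) yields $|\mu_n|\le CU(t_n)/t_n=Cs_n/\sqrt n$, which is (i).

For (A.8), note that $\operatorname{Var}(\varepsilon^t)\sim U(t_n)$, so the means converge. By (13) and the monotonicity of $U$, the variance is at most

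$$Cnt_n^{-4}\int_0^{t_n}x^3\bar F(x)dx=o(nU(t_n)/t_n^2)=o(1).$$

By slow variation, choose $t_n'\to\infty$ with $t_n'/t_n\to0$ and $U(t_n')\sim U(t_n)$. Let $\pi_n$ be $\varepsilon\mathbf 1(|\varepsilon|\le t_n')/t_n$ minus its mean. Then $\sup|\pi_n|\to0$, $nE\pi_n^2\le1$, and $E\pi_n\varepsilon^t\sim U(t_n)/t_n=s_n/\sqrt n$. This proves (A.6).

(b) We first find a sequence $x_0\to\infty$ with $U(x_0)\le Cx_0^2\bar F(x_0)$. There are two cases.

- If $t^{6/5}\bar F(t)$ is bounded, put $\alpha=6/5$. The sequence exists because (13) fails.
- Otherwise put $\alpha=1$. Choose $x_0\le k$ at which $t^{6/5}\bar F(t)$ is at least half its supremum over $[0,k]$, and let $k\to\infty$. Then $x_0^{6/5}\bar F(x_0)\to\infty$ and $U(x_0)=\int_0^{x_0}2t\bar F(t)dt\le5x_0^2\bar F(x_0)$.

In both cases $t^\alpha\bar F(t)$ is bounded. Choose $x\ge x_0$ at which it is at least half its supremum over $[x_0,\infty)$, so that

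$$\bar F(t)\le2\bar F(x)(x/t)^\alpha\quad\text{for }t\ge x_0. \tag{A.17}$$

Using (A.17) at $t=x_0$ and integrating it over $[x_0,x]$, we get $U(x)\le Cx^2\bar F(x)$.

Set $n=\lceil1/\bar F(x)\rceil$ and $t_n=4x$, passing to a subsequence along which $n$ increases strictly. Then $s_n^2\asymp x^2\bar F(x)$ and $U(t_n)\le16U(x)\le Cs_n^2$. Also $N\asymp(x\bar F(x))^{-2}\to\infty$, because $E|\varepsilon|<\infty$. By (A.17), $\bar F(t_n)\le\bar F(x)/2$, so $\limsup n\bar F(t_n)\le1/2$.

If $\alpha=6/5$, (A.16) and (A.17) give $|\mu_n|\le Cx\bar F(x)\le Cs_n/\sqrt n$, which is (i). If $\alpha=1$, then $x^{6/5}\bar F(x)\ge x_0^{6/5}\bar F(x_0)/2\to\infty$. Hence $n\le Cx^{6/5}$ and $s_n^2=16x^2/n\ge cn^{2/3}$, which is (ii).

Finally, let $\mathcal J$ be whichever of $(x,4x]$ and $[-4x,-x)$ has the larger probability $p_n$ under the law of $\varepsilon$. Then $\bar F(x)/4\le p_n\le\bar F(x)$, so $p_n\asymp1/n$. Put $\pi_n=\mathbf 1(\varepsilon\in\mathcal J)-p_n$. Then $|E\pi_n\varepsilon^t|\asymp x/n\asymp s_n/\sqrt n$, and the other parts of (A.6) are immediate. Since $U(t_n)=O(x^2/n)$,

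$$E[\pi_n(\varepsilon^t-\mu_n)^2]\ge p_n\big[(x-|\mu_n|)^2-U(t_n)\big]\ge cs_n^2.\qquad\square$$
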